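# Estimating networks with hubs from relative abundances

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for estimating networks with hubs are often motivated by the search for keystone taxa in microbial communities. Their theory assumes that abundances are observed, whereas sequencing gives only proportions, and existing guarantees for proportions exclude large hubs. We determine when hubs can be learned from proportions alone. Call a node of low degree an *anchor* if its row sum in the precision matrix is bounded away from zero. When hubs are few, we show that the edges between non-hubs and any node adjacent to fewer than half of the anchors can be estimated at rate $\{(\log p)/n\}^{1/2}$, with no identification error. Hubs may have degree proportional to $p$, and the spectrum may be unbounded. The fraction one half is sharp, although the identity of a hub can be recovered until it is adjacent to almost all anchors. Below the threshold, the covariance matrix and the absolute abundances of each sample can also be reconstructed, at minimax rates. For networks with condition number at most $\kappa$ and $O(p)$ edges, the critical degree is $2\kappa p/(1+\kappa)^2$.

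## 1. Introduction

In a Gaussian graphical model, the edges of a network are the non-zero entries of a precision matrix $\Theta=\Sigma^{-1}$. The graphical lasso [5] penalizes all entries alike, and several authors have modified it to allow for a few highly connected nodes, or hubs [12, 16]. McGillivray, Khalili and Stephens [13] proposed weights based on row sums, proved consistency and sparsistency, and used the method to look for keystone taxa in saliva microbiomes.

Two gaps separate such theory from its application. First, the conditions in [13] bound the eigenvalues of $\Theta$ above by $\tau_2$ and its non-zero entries below by $\tau_3$. Every degree is then at most $(\tau_2/\tau_3)^2$, so hubs with many strong edges are excluded. Second, microbiome data are compositional. The usual remedy, followed in [11, 13], is to analyze centered log-ratios [1] as if they were log abundances. This requires the average log abundance to be nearly constant across samples, and a keystone taxon can move that average.

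Several precision matrix estimators account for compositionality [4, 18, 22]. The strongest guarantee known to us is that of Zhang, Wang and Lin [22]. They assume a bounded spectrum and incur an identification error of order $M^2/p$, where $M$ is the largest $L_1$-norm of a row. This bound need not vanish when a hub has degree proportional to $p$. Kurtz, Bonneau and Müller [10] treat the compositional effect as a low-rank term, under incoherence conditions that also restrict the degree. For sparse *covariance* matrices, Cao, Lin and Li [3] obtain exact identifiability when the total number of edges is below $(p-1)/2$.

In this paper, we allow unknown hubs of degree proportional to $p$, with edges of constant strength and a dense covariance matrix. We give an estimator that recovers the edges between hubs and non-hubs from $O(\log p)$ compositions, and we find the degree at which this becomes impossible. The same procedure reconstructs the total microbial load of each sample, which is otherwise measured in a separate experiment [19].

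Some ingredients are borrowed. Our first step resembles the constrained estimator of [2] and the subset search of [14]. Our second step is a vote, as in the majority and plurality rules for invalid instruments [6, 8] and the mode correction for differential abundance [23]. The new point is that differences of suitably scaled rows of $\Theta$ are sparse log-contrasts. They can therefore be estimated without any normalization, which reduces the compositional problem to one vote per node.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Problem Setup

Let $Y_1,\dots,Y_n$ be independent copies of $Y\sim N_p(0,\Sigma)$, the vector of log abundances. We observe only the proportions, or equivalently the centered log-ratios
$$X_i=Y_i-p^{-1}(\mathbf 1^\top Y_i)\mathbf 1 .$$
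Put $R=n^{-1}\sum_iX_iX_i^\top$.

We write $x(h)$ for the $h$th coordinate of a vector $x$, and $\|x\|_0$ for its number of non-zero coordinates. The $j$th unit vector is $e_j$ and the $j$th column of $\Theta$ is $\theta_j$. The signed row sums are $g_j=\mathbf 1^\top\theta_j$, and $g=\Theta\mathbf 1$. A vector $u$ is a *contrast* if $\mathbf 1^\top u=0$. Let
$$\operatorname{osc}(x)=\min_{c}\|x-c\mathbf 1\|_\infty=\tfrac12\{\max_hx(h)-\min_hx(h)\}.$$

The difficulty with hubs is the following. For any node $h$ and any $c\ne1$, the vector $Y+\{c/(1-c)\}Y(h)\mathbf 1$ has the same proportions as $Y$. Its precision matrix is
$$(I-ce_h\mathbf 1^\top)\Theta(I-c\mathbf 1e_h^\top)=\Theta-c(e_hg^\top+ge_h^\top)+c^2(\mathbf 1^\top g)e_he_h^\top. \tag{1}$$
Thus the edges $\theta_{jh}$ can all be replaced by $\theta_{jh}-cg_j$ without changing the data or any other edge.

The row sums also provide a remedy. If $g_k\neq0$, then
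$$\beta=g_j/g_k,\quad u=\theta_j-\beta\theta_k\qquad\text{satisfy}\qquad \mathbf 1^\top u=0,\quad \Sigma u=e_j-\beta e_k. \tag{2}$$
For a contrast $u$, the vector $Ru$ estimates $\Sigma u$ up to a multiple of $\mathbf 1$. Moreover, the contrast in (2) is sparse when $j$ and $k$ have low degree.

## 3. The Anchored Estimator

The estimator uses an integer $s\ge2$, numbers $\tau\ge1\ge\gamma>0$, and a tuning parameter $\lambda>0$. Set
$$L=s\tau,\quad B=L/\gamma,\quad U=2LB,\quad K=20LB,\quad \eta=4K^2B\lambda/\gamma .$$

**Step 1.** We say that a reference node $k$ *fits* node $j$ if there are a contrast $u$ and a number $\beta$ with
$$\|u\|_0\le4s,\quad\|u\|_1\le U,\quad|\beta|\le B,\quad\operatorname{osc}(Ru-e_j+\beta e_k)\le\lambda. \tag{3}$$
In that case record any solution $(u_{jk},\beta_{jk})$. Let $F_k$ be the set of nodes fitted by $k$, and let $k^*$ maximize $|F_k|$.

**Step 2.** For each reference $k$ and node $h$, let $\hat z_k(h)$ minimize over $y\in\mathbb R$ the count
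$$N_{hk}(y)=\#\{j\in F_k:\ |u_{jk}(h)+\beta_{jk}y|>\eta\}.$$
For each pair of nodes, possibly equal, take the reference $k$ with largest $|F_k|$ among those that fit at least one of the two. Label a fitted one $j$ and the other $h$, and set
$$\hat\theta_{jh}=\hat\theta_{hj}=u_{jk}(h)+\beta_{jk}\hat z_k(h). \tag{4}$$
If there is no such reference, the estimate is zero. The estimated degree of $h$ is $\hat d_h=\min_yN_{hk^*}(y)$.

**Step 3.** Let $\tilde z$ keep the $5s$ coordinates of $\hat z_{k^*}$ that are largest in absolute value, with the others set to zero. For $j\in F_{k^*}$, put
$$\hat b_j=u_{jk^*}+\beta_{jk^*}\tilde z,\qquad \hat g_j=\mathbf 1^\top\hat b_j,$$
and let $V=\{j\in F_{k^*}:|\hat g_j|\ge\gamma/2\}$. Take any $l\in V$, put $Q=I-\mathbf 1\hat b_l^\top/\hat g_l$, and define
$$\hat\Sigma=QRQ^\top+\frac{e_l\mathbf 1^\top+\mathbf 1e_l^\top}{\hat g_l}-\frac{\hat b_l(l)}{\hat g_l^2}\mathbf 1\mathbf 1^\top,\qquad \hat w=\frac1{|V|}\sum_{j\in V}\frac{\hat b_j}{\hat g_j}. \tag{5}$$
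If $V$ is empty, these are defined arbitrarily. The log abundances of a new sample with centered log-ratios $X_0$ are estimated by $\hat Y_0=X_0-(\hat w^\top X_0)\mathbf 1$.

**Numerical Algorithm:**

For a given support, (3) is a linear program, and Step 2 requires only sorting. The running time is therefore polynomial for fixed $s$.

When there are at most $s$ hubs, the search over supports can be avoided. For each node $i$, let $v_i$ minimize $\operatorname{osc}(Rv-e_i)$ over contrasts $v$ with $\|v\|_1\le U$, and call the minimum $\rho_i$. Let $T_j$ consist of the $2s$ indices $i$ with the largest scores $|v_i(j)|+\rho_i$. Then solve (3) on the support $T_j\cup T_k$ only. This *screened* version needs $p+p^2$ linear programs, whatever the value of $s$.

## 4. Theoretical Properties

Node $j$ is a *hub* if $\|\theta_j\|_0>s$. It is an *anchor* if it is not a hub and $|g_j|\ge\gamma$. Let $r$ be the number of hubs and $m$ the number of anchors. Let $d_h$ be the number of non-hubs $j$ with $\theta_{jh}\ne0$. The estimator is given none of these sets or numbers.

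*Condition 1:* The diagonal entries of $\Sigma$ are at most $\tau$, and its principal submatrices of order at most $10s$ have eigenvalues at least $1/\tau$.

*Condition 2:* $m\ge20s+2r$.

Condition 1 is a sparse eigenvalue condition, as in [21]. It allows both $\Sigma$ and $\Theta$ to have eigenvalues of order $p$. Some condition on the row sums is needed for reconstruction: even if $\Theta$ is known, the conditional variance of $Y(h)$ given the proportions is $1/\sum_jg_j$.

Throughout, $C,C_0,C_1,\dots$ are positive constants bounded by fixed polynomials in $s$, $\tau$ and $1/\gamma$. We assume that
$$C_0\{(\log p)/n\}^{1/2}\le\lambda\le1/C_0 \tag{6}$$
with $C_0$ sufficiently large. In particular, $\eta\le\gamma/4$.

Node $h$ is *regular* if, for every $c$ with $|c|>4\eta/\gamma$,
$$\#\{\text{non-hubs }j:\ |\theta_{jh}-cg_j|>2\eta(1+|c|)\}>d_h+2r. \tag{7}$$
In words, the change (1) visibly increases the degree of $h$. For such $c$ we have $\gamma|c|>2\eta(1+|c|)$, so every anchor with $\theta_{jh}=0$ is counted in (7). Hence $h$ is regular, whatever its edge weights, if
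$$d_h+r<m/2. \tag{8}$$
By Condition 2, every non-hub satisfies (8). A larger hub can still be regular if its ratios $\theta_{jh}/g_j$ are spread out.

In Theorems 1–3 we assume Conditions 1 and 2 and (6). Their conclusions hold together, on an event of probability at least $1-1/p$.

**Theorem 1.** (Consistency) *For every non-hub $j$ and every regular node $h$,*
$$|\hat\theta_{jh}-\theta_{jh}|\le C_1\lambda .$$

The bound does not depend on the degree of $h$, and it holds however large the other hubs are. With the smallest $\lambda$ in (6), it tends to zero as $n\to\infty$ even for fixed $p$.

**Theorem 2.** (Sparsistency) *Let $h$ be a node whose non-zero entries $\theta_{jh}$, over non-hubs $j$, all exceed $C_2\lambda$ in absolute value.*

**(a)** *If $h$ is regular and $j$ is a non-hub, then $|\hat\theta_{jh}|>C_1\lambda$ if and only if $\theta_{jh}\ne0$.*

**(b)** *Whether or not $h$ is regular, $\ \min(d_h,m-d_h)-r\le\hat d_h\le d_h+r$.*

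For fixed $s,\tau,\gamma$, edges of size $\theta_{\min}\le 1$ are thus recovered from $O(\theta_{\min}^{-2}\log p)$ compositions. This order is necessary even when the abundances are observed [20]. By (b), every hub with $s+2r<d_h<m-s-2r$ that meets the signal condition has a larger estimated degree than every non-hub.

**Theorem 3.** (Absolute abundances) *If every node is regular, then*
$$\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le C\lambda,\qquad \hat w^\top\Sigma\hat w\le C\Big(\frac1m+\lambda^2+\frac{r^2}{m^2}\lambda\Big).$$

Since $\hat Y_0=Y_0-(\hat w^\top Y_0)\mathbf 1$, the second quantity is the conditional mean squared error of every coordinate of $\hat Y_0$. It is also that of the log total load $\log\sum_he^{\hat Y_0(h)}$. For $r^2\le m$ and the smallest $\lambda$ in (6), it is $O\{1/m+(\log p)/n\}$.

The next result shows that the thresholds and rates cannot be improved.

**Theorem 4.** (Lower bounds) *Let $\tau\ge21s$ and $\gamma\le1/2$, and let $p$ be sufficiently large in terms of $s$.*

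**(a)** *For every $J\subseteq\{2,\dots,p\}$ there are two networks that satisfy Conditions 1 and 2 and give the same distribution of proportions, with the following properties. Nodes $2,\dots,p$ are anchors, and all edges have absolute weight at least $1/2$. Node 1 has neighbourhood $J$ and variance 1 in the first network. It has the complementary neighbourhood and variance 4 in the second.*

**(b)** *Let $n\ge\log p$. Consider the networks that satisfy Conditions 1 and 2, $r\le1$, $m\ge p-1$, and (8) at every node. There is an absolute constant $c_0>0$ such that, for any estimators, each of the following events has probability at least $1/3$ under some such network:*
$$\max_{j\ge2}|\hat\theta_{j1}-\theta_{j1}|^2\ge c_0\frac{\log p}n,\qquad|\hat\sigma_{11}-\sigma_{11}|^2\ge c_0\frac{\log p}n,$$
$$|\hat Y_0(1)-Y_0(1)|^2\ge c_0\Big(\frac1p+\frac{\log p}n\Big).$$

With one hub, (8) covers all degrees below $m/2-1$, and part (a) rules out a guarantee for degrees up to $\lceil m/2\rceil$. Taking $J$ empty shows that a node adjacent to all others can be indistinguishable from an isolated node.

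For a bounded spectrum, as assumed in [13, 22], no assumption on the row sums is needed.

**Proposition 1.** *Fix $0<\tau_1<\tau_2$, and put $\kappa=\tau_2/\tau_1$ and $\alpha^*=2\kappa/(1+\kappa)^2$. Let $\mathcal U$ be the class of precision matrices with spectrum in $[\tau_1,\tau_2]$, at most $\bar qp$ edges, and maximum degree at most $\alpha p$.*

**(a)** *If $\alpha<\alpha^*$, there are $s,\tau,\gamma$ not depending on $p$ such that, for large $p$, every member of $\mathcal U$ satisfies Conditions 1 and 2, and (8) at every node.*

**(b)** *If $\alpha>\alpha^*$ and the constant $\bar q$ is large enough, then for large $p$ two members of $\mathcal U$ give the same distribution of proportions, although node 1 has disjoint neighbourhoods of size proportional to $p$ in them. Their Frobenius distance is bounded away from zero.*

**Proposition 2.** *If $r\le s$ and $\lambda\ge C_0/m$, then Theorems 1–3 also hold for the screened version.*

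**Remark 1:** Theorems 1 and 2 omit edges between two hubs, as does [17] for Ising models. These can be out of reach even with observed abundances. Let $Y(1)$, $Y(2)$ and the $\varepsilon_j$ be independent standard normal variables. For $d$ further nodes let $Y(j)=Y(1)+(t_j+a)Y(2)+\varepsilon_j$, where the signs $t_j=\pm1$ sum to zero. Then $\theta_{12}=da$. The choices $a=0$ and $a=1/d$ are at Kullback–Leibler divergence $1/(2d)$, so of order $d$ samples are needed to tell $\theta_{12}=0$ from $\theta_{12}=1$.

**Remark 2:** The proofs of Theorems 1–3 use Gaussianity only through the bound (9) below. A non-zero mean is handled by centering, and $Y_0$ is then recovered up to one additive constant shared by all samples. The consistency proofs in [13, 15] use the sample covariance matrix only through its entrywise error. They therefore apply to proportions once that matrix is replaced by the positive semidefinite matrix entrywise nearest to $\hat\Sigma$.

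## 5. Examples

**(i) A keystone hidden by centering.** Let $Y(1)$ and the $\varepsilon_j$ be independent standard normal variables. Let $Y(j)=3Y(1)+\varepsilon_j$ for $(p-1)/3$ nodes, and $Y(j)=\varepsilon_j$ for the rest. The average log abundance is $Y(1)+p^{-1}\sum_j\varepsilon_j$. After centering, the hub has variance below $1/p$, while the isolated nodes have pairwise correlations close to $1/2$.

The non-hub row sums are $-2$ and $1$, so all non-hubs are anchors. Condition 1 holds with $s=2$ and a constant $\tau$, and (8) holds for large $p$. The anchored estimator therefore recovers the graph from $O(\log p)$ samples.

**(ii) Trees with hubs at all scales.** Take any tree model with unit variances, edge correlations $2/3$, and maximum degree at most $(1/2-\epsilon)p$. A node of degree $D$ has row sum $(5-2D)/5$, so every non-hub is an anchor with $\gamma=1/5$. The conditional variance of a node given $k$ others is at least $1/(1+4k/5)$. Bounding the trace of the inverse of each submatrix gives Condition 1 with $\tau=90s^2$. Since $r\le2p/s$, Condition 2 and (8) hold for $s=\lceil6/\epsilon\rceil$ and large $p$. This covers scale-free trees, in which the number of hubs is proportional to $p$.

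## 6. Conclusions

For networks with few hubs, proportions give rise to two thresholds. If every hub is adjacent to fewer than half of the anchors, its edges to non-hubs are recovered at the same rate as from absolute abundances, and the abundances themselves can be reconstructed. Beyond one half, a hub's neighbourhood can be confused with its complement, but the hub is still detected. It can disappear entirely when it is adjacent to almost all anchors.

We have not optimized the dependence on $s$, $\tau$ and $\gamma$, and we report no numerical study. A data-driven choice of the tuning constants remains open, as does an algorithm polynomial in $s$ for networks with many hubs.

## Appendix

Let $S=n^{-1}\sum_iY_iY_i^\top$ and $\delta=\max_{i,j}|s_{ij}-\sigma_{ij}|$. The products $Y(i)Y(j)$ are sub-exponential with norm $O(\tau)$. By Bernstein's inequality and a union bound, $\delta\le C\{(\log p)/n\}^{1/2}$ with probability at least $1-1/p$. We work on this event, on which $U\delta\le\lambda$ by (6).

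For contrasts $x$ and $u$ we have $x^\top Ru=x^\top Su$. Hence
$$|x^\top(R-\Sigma)u|\le\delta\|x\|_1\|u\|_1,\qquad\operatorname{osc}\{(R-\Sigma)u\}\le\delta\|u\|_1, \tag{9}$$
where the second bound follows by taking $x=e_i-e_l$. In particular, every solution of (3) satisfies
$$\operatorname{osc}(\Sigma u-e_j+\beta e_k)\le2\lambda. \tag{10}$$

**Lemma 1.** *Every non-hub $j$ has $\|\theta_j\|_1\le L$. If $\|x\|_0\le10s$, then $\|x\|_1\le K\operatorname{osc}(\Sigma x)$. Every anchor fits every non-hub.*

**Proof of Lemma 1:** If $\|x\|_0\le t\le10s$, Condition 1 gives
$$\|x\|_1^2\le t\|x\|_2^2\le t\tau\,x^\top\Sigma x\le t\tau\|x\|_1\|\Sigma x\|_\infty .$$
Thus $\|x\|_1\le t\tau\|\Sigma x\|_\infty$. The first claim follows from $\Sigma\theta_j=e_j$.

For the second, write $\Sigma x=c\mathbf 1+f$ with $\|f\|_\infty=\operatorname{osc}(\Sigma x)$. Since $m>10s$, some anchor $l$ has $x(l)=0$. Then
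$$0=\theta_l^\top\Sigma x=cg_l+\theta_l^\top f,$$
so $|c|\le B\|f\|_\infty$. Therefore $\|x\|_1\le10L(1+B)\|f\|_\infty\le K\|f\|_\infty$.

Finally, let $k$ be an anchor and $j$ a non-hub. The pair in (2) has $\|u\|_0\le2s$, $|\beta|\le B$ and $\|u\|_1\le L+BL\le U$. It satisfies (3) by (9). $\blacksquare$

Call a reference $k$ *good* if $|F_k|\ge p-r$. By Lemma 1, $k^*$ is good, and so is the reference used in (4) for any pair containing a non-hub. A good reference need not be an anchor. In the next two lemmas we fix a good reference $k$ and drop it from the subscripts.

**Lemma 2.** *There is a vector $z$ with $\|z\|_0\le5s$, $\|z\|_1\le C$ and $\mathbf 1^\top z\ne0$, such that the vectors $b_j=u_j+\beta_jz$ satisfy*
$$\operatorname{osc}(\Sigma b_j-e_j)\le\eta/K\quad\text{for all }j\in F, \tag{11}$$
$$\|b_j-\theta_j\|_1\le\eta\quad\text{for all non-hubs }j\in F. \tag{12}$$

**Proof of Lemma 2:** At most $r<m$ nodes lie outside $F$, so $F$ contains an anchor $l$. The vector $x=\theta_l-u_l$ has $\|x\|_0\le5s$ and $\mathbf 1^\top x=g_l$. By (10), $\operatorname{osc}(\Sigma x-\beta_le_k)\le2\lambda$. Lemma 1 gives
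$$\gamma\le\|x\|_1\le K(|\beta_l|/2+2\lambda).$$
Since $\eta\le\gamma/4$ implies $\lambda\le\gamma/(4K)$, we obtain $|\beta_l|\ge\gamma/K$.

Put $z=x/\beta_l$. Then $\|z\|_1\le(L+U)K/\gamma$, $\mathbf 1^\top z\ne0$, and $\operatorname{osc}(\Sigma z-e_k)\le2K\lambda/\gamma$. For $j\in F$,
$$\Sigma b_j-e_j=(\Sigma u_j-e_j+\beta_je_k)+\beta_j(\Sigma z-e_k).$$
The oscillation of the right side is at most $2\lambda(1+KB/\gamma)\le\eta/K$, which proves (11). If $j$ is a non-hub, then $\|b_j-\theta_j\|_0\le10s$ and $\Sigma(b_j-\theta_j)=\Sigma b_j-e_j$. Now (12) follows from Lemma 1. $\blacksquare$

For a node $h$, every real $y$ can be written as $y=z(h)-c\mathbf 1^\top z$. Since $\mathbf 1^\top b_j=\beta_j\mathbf 1^\top z$, we then have $u_j(h)+\beta_jy=b_j(h)-c\mathbf 1^\top b_j$. By (12),
$$|u_j(h)+\beta_jy-(\theta_{jh}-cg_j)|\le(1+|c|)\eta\quad\text{for all non-hubs }j\in F. \tag{13}$$

**Lemma 3.** *Every node $h$ has $\min_yN_h(y)\le d_h+r$. If $h$ is regular, then $|\hat z(h)-z(h)|\le C\lambda$. If $h$ is regular and $h\in F$, then $\|\Sigma b_h-e_h\|_\infty\le C\lambda$.*

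**Proof of Lemma 3:** At $c=0$, (13) shows that no non-hub with $\theta_{jh}=0$ is counted in $N_h$. This gives the first claim.

Let $h$ be regular and $|c|>4\eta/\gamma$. More than $d_h+r$ of the nodes counted in (7) lie in $F$, and by (13) each of them is counted in $N_h$. A minimizer therefore has $|c|\le4\eta/\gamma$. Since $|\mathbf 1^\top z|\le C$, the second claim follows.

For the third, use (11) to write $\Sigma b_h=e_h-c\mathbf 1+f$ with $\|f\|_\infty\le\eta/K$. For each non-hub $j$,
$$b_h(j)=\theta_j^\top\Sigma b_h=\theta_{jh}-cg_j+\theta_j^\top f .$$
As $\|b_h\|_0\le9s$, all but at most $9s$ non-hubs satisfy $|\theta_{jh}-cg_j|\le\eta$. If $d_h\ge9s$, regularity forces $|c|\le4\eta/\gamma$. If $d_h<9s$, then because $m>18s$ some anchor $j$ has $\theta_{jh}=b_h(j)=0$, and so $|c|\le\eta/\gamma$. $\blacksquare$

**Proof of Theorem 1:** Both nodes are regular, and the reference used in (4) is good. Let $i$ be the fitted node used there and $i'$ the other node. By Lemma 3,
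$$|\hat\theta_{ii'}-b_i(i')|=|\beta_i|\,|\hat z(i')-z(i')|\le C\lambda .$$
If $i$ is a non-hub, then $|b_i(i')-\theta_{ii'}|\le\eta$ by (12). Otherwise $i'$ is a non-hub, and Lemmas 1 and 3 give
$$|b_i(i')-\theta_{ii'}|=|\theta_{i'}^\top(\Sigma b_i-e_i)|\le C\lambda.\qquad\blacksquare$$

**Proof of Theorem 2:** Part (a) follows from Theorem 1 if $C_2\ge2C_1$. The upper bound in (b) is in Lemma 3, and does not need the signal condition.

For the lower bound, apply (13) with the reference $k^*$. If $|c|\le4\eta/\gamma\le1$, every fitted non-hub with $\theta_{jh}\ne0$ has
$$|u_j(h)+\beta_jy|>C_2\lambda-4\eta L/\gamma-2\eta\ge\eta$$
for large enough $C_2$. Thus $N_h(y)\ge d_h-r$.

If $|c|>4\eta/\gamma$, every fitted anchor with $\theta_{jh}=0$ has
$$|u_j(h)+\beta_jy|\ge\gamma|c|-(1+|c|)\eta>\eta .$$
Thus $N_h(y)\ge m-d_h-r$. $\blacksquare$

**Proof of Theorem 3:** We use the reference $k^*$. By Lemma 3, $\epsilon:=\|\hat z-z\|_\infty\le C\lambda$. Suppose a coordinate $i$ with $z(i)\ne0$ is discarded in Step 3. Since $\|z\|_0\le5s$, some retained coordinate $i'$ has $z(i')=0$, and so $|z(i)|\le|\hat z(i')|+\epsilon\le2\epsilon$. It follows that $\|\tilde z-z\|_1\le20s\epsilon$.

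Lemmas 2 and 3 now give, for all $j\in F$,
$$\|\hat b_j\|_1\le C,\qquad\|\Sigma\hat b_j-e_j\|_\infty\le C\lambda, \tag{14}$$
and $\|\hat b_j-\theta_j\|_1\le C\lambda$ if $j$ is also a non-hub. For large $C_0$, every fitted anchor therefore lies in $V$, and $|V|\ge m-r\ge m/2$.

The rows of $Q$ are contrasts with $L_1$-norm at most $C$. By (9), the entries of $Q(R-\Sigma)Q^\top$ are at most $C\lambda$ in absolute value. Also,
$$\Sigma=Q\Sigma Q^\top+\frac{\Sigma\hat b_l\mathbf 1^\top+\mathbf 1\hat b_l^\top\Sigma}{\hat g_l}-\frac{\hat b_l^\top\Sigma\hat b_l}{\hat g_l^2}\mathbf 1\mathbf 1^\top .$$
Comparing this with (5) and using (14) proves the first bound.

For the second, let $V_0$ be the set of non-hubs in $V$. Write $|V|\hat w=x_1+x_2+x_3$, where
$$x_1=\sum_{j\in V_0}\frac{\theta_j}{\hat g_j},\qquad x_2=\sum_{j\in V_0}\frac{\hat b_j-\theta_j}{\hat g_j},\qquad x_3=\sum_{j\in V\setminus V_0}\frac{\hat b_j}{\hat g_j}.$$
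Then
$$x_1^\top\Sigma x_1=\sum_{i,j\in V_0}\frac{\theta_{ij}}{\hat g_i\hat g_j}\le\frac{4L|V|}{\gamma^2},\qquad x_2^\top\Sigma x_2\le\tau\|x_2\|_1^2\le C|V|^2\lambda^2 .$$
By (14), $x_3^\top\Sigma x_3\le\|x_3\|_1\|\Sigma x_3\|_\infty\le Cr(1+r\lambda)$. The quantity $|V|^2\hat w^\top\Sigma\hat w$ is at most three times the sum of these three terms. Since $|V|\ge m/2\ge r$, the result follows. $\blacksquare$

The lower bounds use the following construction. Let $\Omega$ be a positive definite matrix indexed by $\{2,\dots,p\}$, and put $x=\Omega\mathbf 1$. For a subset $J$ of these nodes, let $x_J$ agree with $x$ on $J$ and vanish elsewhere. Take $a>0$ and independent $\xi\sim N(0,1/\omega)$ and $\varepsilon\sim N(0,\Omega^{-1})$. Define
$$Y^+=(\xi,\ \varepsilon-a\xi\Omega^{-1}x_J),\qquad Y^-=Y^++a\xi\mathbf 1=\big((1+a)\xi,\ \varepsilon+a\xi\Omega^{-1}x_{J^c}\big). \tag{15}$$
The two vectors have the same proportions. Both precision matrices have lower right block $\Omega$, and their first columns are
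$$\theta_1^+=\big(\omega+a^2x_J^\top\Omega^{-1}x_J,\ ax_J\big),\qquad\theta_1^-=\Big(\frac{\omega+a^2x_{J^c}^\top\Omega^{-1}x_{J^c}}{(1+a)^2},\ -\frac{ax_{J^c}}{1+a}\Big). \tag{16}$$

**Proof of Theorem 4:** Take $\Omega=I$, $\omega=1$ and $a\le1$. In both networks the variances are at most 4, and nodes $2,\dots,p$ have row sums at least $1/2$. The marginal precision matrix of node 1 and any $t$ other nodes has trace at most $1+2t$. Thus Conditions 1 and 2 hold. Part (a) follows from (16) with $a=1$.

For (b), let $a^2=(\log p)/(4n)$ and $d=\lfloor(p-1)/2\rfloor-2$. We compare two hypotheses. Under $H^+$, the set $J$ is uniform among sets of size $d$, and the log abundances are $Y^+$. Under $H^-$, it is uniform among sets of size $p-1-d$, and the log abundances are $Y^-$. In both cases node 1 has degree $d$ and (8) holds at every node.

Under either hypothesis, the data $X_0,\dots,X_n$ are the same function of the array with rows $Y_0^+,\dots,Y_n^+$. We couple the two arrays so that they agree with probability $1-o(1)$ as $p\to\infty$.

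Use the same first column $\boldsymbol\xi=(\xi_0,\dots,\xi_n)$ in both. With probability $1-o(1)$, $\|\boldsymbol\xi\|_2^2\le4n$. Given such a $\boldsymbol\xi$ and given $J$, the other columns are independent, with law $N(-a\boldsymbol\xi,I)$ on $J$ and $N(0,I)$ off $J$. The minimum of these two densities has integral
$$2\Phi(-a\|\boldsymbol\xi\|_2/2)\ge2\Phi\{-(\log p)^{1/2}/2\}\ge\pi:=p^{-1/4}$$
for large $p$. The two laws can therefore be written as $\pi P+(1-\pi)P_1$ and $\pi P+(1-\pi)P_0$.

The numbers of columns drawn from $P_1$ and $P_0$ are independent, with laws $\mathrm{Bin}(|J|,1-\pi)$ and $\mathrm{Bin}(p-1-|J|,1-\pi)$. Given these numbers, the three types of column occupy uniformly random positions under either hypothesis. It remains to couple the numbers.

By unimodality, adding one trial to $\mathrm{Bin}(t,1-\pi)$ changes its law in total variation by at most its largest atom, which is $O\{(t\pi)^{-1/2}\}$. The two values of $|J|$ differ by at most 5, and $p\pi\to\infty$. The coupling therefore succeeds with probability $1-o(1)$.

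When it succeeds, any estimator takes the same value under both hypotheses. However, the vectors $(\theta_{j1})_{j\ge2}$ differ by at least $a$ in some coordinate, by (16). The values of $\sigma_{11}$ differ by at least $2a$. The values of $Y_0(1)$ differ by $a|\xi_0|$, which is at least $a/4$ with probability above $0.8$. For each of the three targets, the error is thus at least $a/8$ with probability at least $0.4-o(1)$ under one of the hypotheses, and hence for some $J$.

For the term $1/p$, take $\Theta=I$. Then $Y_0(1)-X_0(1)$ has law $N(0,1/p)$ and is independent of the data. Any estimator therefore errs by at least $p^{-1/2}/4$ with probability above $0.8$. Taking the larger of the two bounds completes the proof. $\blacksquare$

**Proof of Proposition 1:**

**Part (a).** The Kantorovich inequality [7] states that
$$(y^\top\Theta y)(y^\top\Theta^{-1}y)\le\frac{(1+\kappa)^2}{4\kappa}\|y\|_2^4 .$$
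With $y=\Theta^{1/2}\mathbf 1$, it gives $\mathbf 1^\top g\ge(2\alpha^*p)^{1/2}\|g\|_2$.

Let $m'$ be the number of nodes with $|g_j|\ge\gamma$. Then $\mathbf 1^\top g\le(m')^{1/2}\|g\|_2+\gamma p$, and $\|g\|_2\ge\tau_1p^{1/2}$. Hence $(m'/p)^{1/2}\ge(2\alpha^*)^{1/2}-\gamma/\tau_1$. As $2\alpha^*\le1$, this implies $m'\ge(2\alpha^*-2\gamma/\tau_1)p$.

Put $\epsilon=(\alpha^*-\alpha)/5$, and choose
$$\gamma=\min(1,\epsilon\tau_1/2),\qquad s=\max(2,\lceil2\bar q/\epsilon\rceil),\qquad\tau=\max(\tau_2,1/\tau_1).$$
Condition 1 is immediate. A hub has degree at least $s$, so $r\le\epsilon p$ and $m\ge(2\alpha^*-2\epsilon)p$. On the other hand, $2(d_h+r)\le(2\alpha^*-8\epsilon)p+2$. Condition 2 and (8) follow for large $p$.

**Part (b).** Choose a rational number $t_1/t$ strictly between $2\alpha^*$ and $\min(1,2\alpha)$. Then $t_1/t=4\kappa'/(1+\kappa')^2$ for some $\kappa'\in(1,\kappa)$. Choose $\omega$ with $[\omega,\kappa'\omega]\subset(\tau_1,\tau_2)$.

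The matrix $\operatorname{diag}(1,\kappa')$ turns the vector $(\sqrt{\kappa'},1)$ through an angle whose squared cosine is $t_1/t$. In $\mathbb R^t$, this is also the angle between $\mathbf 1$ and the indicator of $t_1$ coordinates. Working in the plane spanned by these two vectors, and using $\omega I$ on its orthogonal complement, we obtain a symmetric $t\times t$ matrix with spectrum in $[\omega,\kappa'\omega]$ that maps $\mathbf 1$ to a positive multiple of the indicator.

Let $\Omega$ be block diagonal, with copies of this matrix and fewer than $t$ further diagonal entries equal to $\omega$. Then $x=\Omega\mathbf 1$ has $t_1p/t+O(1)$ non-zero coordinates. Let $J$ consist of half of them, rounded down, and use (15) with $a=\epsilon p^{-1/2}$.

By (16), both precision matrices are within $O(\epsilon)$ of $\operatorname{diag}(\omega,\Omega)$ in operator norm. For a small constant $\epsilon$, their spectra therefore lie in $[\tau_1,\tau_2]$. Each has at most $(t+1)p$ edges. The two neighbourhoods of node 1 are disjoint and have size $t_1p/(2t)+O(1)\le\alpha p$. The Frobenius distance is at least $a\|x_J\|_2$, which is bounded away from zero. $\blacksquare$

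**Proof of Proposition 2:** The proofs of Theorems 1–3 use two facts about Step 1: recorded solutions satisfy (3), and every anchor fits every non-hub. Only the second needs checking. Put $\delta'=\max(\delta,1/m)$ and
$$\bar w=m^{-1}\sum_{l\text{ anchor}}\theta_l/g_l .$$
Then $\mathbf 1^\top\bar w=1$, $\|\bar w\|_1\le B$ and $\|\Sigma\bar w\|_\infty\le1/(m\gamma)$. For a non-hub $i$, we also have $|\bar w(i)|\le\|\theta_i\|_1/(m\gamma)\le B/m$.

For a non-hub $j$, the contrast $x_j=\theta_j-g_j\bar w$ satisfies $\|x_j\|_1\le U$ and $\|\Sigma x_j-e_j\|_\infty\le B/m$. By (9), $\rho_j\le C\delta'$.

For any node $i$, the number $x_j^\top\Sigma v_i$ is within $UB/m$ of $v_i(j)$. Because $x_j$ is a contrast, it is also within $U(\rho_i+U\delta)$ of $x_j(i)$. Thus
$$|v_i(j)-x_j(i)|\le U\rho_i+C\delta'. \tag{17}$$
It follows that the score $|v_i(j)|+\rho_i$ is at most $C\delta'$ unless $i$ is a hub or $\theta_{ij}\ne0$. There are at most $r+s\le2s$ such exceptions. Every $i\notin T_j$ therefore has score at most $C\delta'$, and (17) gives $|x_j(i)|\le C\delta'$.

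Now let $k$ be an anchor. The contrast $u$ in (2) equals $x_j-\beta x_k$, so its coordinates outside $T_j\cup T_k$ are at most $C\delta'$ in absolute value. At most $2s$ of them are non-zero. Set these to zero and add their sum to one coordinate in $T_j$. The result is a contrast supported on $T_j\cup T_k$, with $L_1$-norm at most $U$, at $L_1$-distance at most $C\delta'$ from $u$. By (2) and (9), its oscillation in (3) is at most $C\delta'$. This is at most $\lambda$ when $C_0$ is large enough. $\blacksquare$
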